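# Singular values of assignable eigenspaces in eigenstructure assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padula, Ferrante and Ntogramatzidis proved that the eigenvectors assignable with $h$ distinct eigenvalues, none of them an uncontrollable eigenvalue or an invariant zero, span a subspace whose dimension does not depend on the eigenvalues. We strengthen this rank identity to two-sided bounds on every singular value. For a pair with $\|A\|,\|B\|\le1$ and distinct eigenvalues that are not uncontrollable, the $j$-th singular value of the normalized matrix of assignable eigenvectors lies between $\max_k\ell_k\tau_{j,k}$ and $\max_k\min\{\ell_k,\tau_{j,k}\}$. Here $\ell_k$ depends only on the eigenvalues, and $\tau_{j,k}$ is the $j$-th singular value of the $k$-step reachability matrix. The omitted factors are explicit and depend only on $h$ and on the controllability margin at the chosen eigenvalues. For every set of real eigenvalues, both bounds are attained up to factors depending on $h$. For the Rosenbrock pencil of a fixed system, we determine all singular values up to a constant and a factor $\sqrt h$, with invariant zeros allowed. For real eigenvalues with free multiplicities, we also find the order of the best eigenvector condition number on the supremal reachability subspace.

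## I. Introduction

Geometric control describes a linear system by subspaces, while algorithms for eigenstructure assignment work with bases of these subspaces. Dimensions decide whether a design is possible. Singular values decide whether it can be computed reliably.

The link between the two goes back to Moore [1]. The eigenvectors that state feedback can assign with an eigenvalue $\lambda_i$ form the image of the upper block $V_i$ of a basis matrix of $\ker[\,A-\lambda_iI\ \ B\,]$. A feedback matrix is obtained by selecting independent columns of $V=[\,V_1\ \cdots\ V_h\,]$. Moore and Laub [2] showed that the same construction, applied to the Rosenbrock pencil, produces output-nulling subspaces and their friends.

Padula, Ferrante and Ntogramatzidis [3, Thms. 2 and 3] proved that, for distinct $\lambda_i$ which avoid the uncontrollable eigenvalues,
$$\operatorname{rank}V=\operatorname{rank}[\,B\ \ AB\ \cdots\ A^{h-1}B\,].$$
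For the Rosenbrock pencil, away from the invariant zeros, the rank is $\dim(\mathcal V^\star\cap\mathcal S_h)$. Thus no choice of eigenvalues causes a loss of rank. They note that nearby eigenvalues lead to ill-conditioning, but give no estimate.

Some quantitative results are available. Kautsky, Nichols and Van Dooren [4] bound the achievable eigenvector condition number from below in terms of the condition number of $V$. Mehrmann and Xu [5] express closed-loop eigenvector matrices through Cauchy and Vandermonde matrices. Beckermann and Townsend [6] give upper bounds on the singular values of solutions of Sylvester equations with separated spectra, and Al Daas and Palitta [7] study low-rank approximation for clustered shifts. Batenkov, Diederichs, Goldman and Yomdin [8] find the orders of all singular values of Vandermonde matrices with nearly uniform clusters of nodes on the unit circle. We know of no earlier two-sided comparison between the individual singular values of $V$ and those of the partial reachability matrices.

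The aim of this paper is to give such a comparison. We attach to the eigenvalues numbers $1=\ell_1\ge\dots\ge\ell_h>0$ that measure their clustering, and let $\tau_{j,k}$ be the $j$-th singular value of $[\,B\ \cdots\ A^{k-1}B\,]$. Under the hypotheses of [3], and after normalization, Theorem 1 gives
$$\max_{k\le h}\ \ell_k\,\tau_{j,k}\ \lesssim\ \sigma_j(V)\ \lesssim\ \max_{k\le h}\ \min\{\ell_k,\tau_{j,k}\}.$$
The constants depend on $h$ and, on the right, on the controllability margin at the $\lambda_i$. They do not depend on the number of states or inputs, or on a transformation to canonical form. The rank identity is the statement that the three terms vanish together. Theorem 2 shows that neither side can be improved in terms of these data, for any set of real eigenvalues.

For a fixed system the two bounds have the same order. Theorem 3 uses this to describe all singular values for the Rosenbrock pencil, also at invariant zeros. Theorem 4 constructs friends whose eigenvector conditioning has optimal order, when the eigenvalues are real and their multiplicities are free. Finally, we extend the dimension formula and the reachability theorem of [3] to Jordan chains and invariant zeros. We do not estimate singular values for Jordan chains.

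**Notation.** Norms are Euclidean or spectral. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, continued by zeros, and $M^\dagger$ is its pseudo-inverse. The norm of a scalar or vector polynomial is the Euclidean norm of its coefficients. Real subspaces are complexified when needed.

## II. Geometric preliminaries

Let $\Sigma=(A,B,C,D)$ be a real system, in continuous or discrete time, with $n$ states and $m$ inputs. Put $\Gamma_k(A,B)=[\,B\ \ AB\ \cdots\ A^{k-1}B\,]$.

Call $x'$ a *successor* of $x$ if $x'=Ax+Bu$ and $Cx+Du=0$ for some $u$. A subspace $\mathcal V$ is *output-nulling* if each of its elements has a successor in $\mathcal V$. Equivalently, it has a *friend* $F$, that is, $(A+BF)\mathcal V\subseteq\mathcal V\subseteq\ker(C+DF)$. We write $\mathcal V^\star$ for the largest output-nulling subspace and $\mathcal V^\star_{\mathcal S}$ for the largest one contained in $\mathcal S$. Let $\mathcal S_0=\{0\}$, and let $\mathcal S_{k+1}$ consist of all successors of elements of $\mathcal S_k$. We set
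$$d_k=\dim(\mathcal V^\star\cap\mathcal S_k).$$

The *reachability subspace* on $\mathcal V$ is the smallest $(A+BF)$-invariant subspace containing $\mathcal V\cap B\ker D$, where $F$ is any friend of $\mathcal V$. The one on $\mathcal V^\star$ is denoted by $\mathcal R^\star$. The spectrum of $A+BF$ on $\mathcal R^\star$ can be assigned freely by friends of $\mathcal V^\star$. The map induced on $\mathcal V^\star/\mathcal R^\star$ is the same for all friends, and its eigenvalues are the *invariant zeros* [9, Ch. 7].

Let $\mathcal B=\mathcal V^\star\cap B\ker D$, and let $F$ be any friend of $\mathcal V^\star$. Writing $u=Fx+(u-Fx)$ shows that, for $x,x'\in\mathcal V^\star$,
$$x'\text{ is a successor of }x\iff x'-(A+BF)x\in\mathcal B.\tag{1}$$
Assume $r=\dim\mathcal R^\star>0$. Let $T$ be an orthonormal basis matrix of $\mathcal R^\star$, put $A_1=T^\top(A+BF)T$, and choose $B_1$ so that $TB_1$ is an orthonormal basis matrix of $\mathcal B$. The pair $(A_1,B_1)$ is reachable, and $B_1^\top B_1=I$. We need two standard facts.

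**Lemma 1.**

*(a) $\mathcal V^\star\cap\mathcal S_k=T\operatorname{im}\Gamma_k(A_1,B_1)$.*

*(b) There are a friend $F_0$ of $\mathcal V^\star$ and an $(A+BF_0)$-invariant subspace $\mathcal N$ such that $\mathcal V^\star=\mathcal R^\star\oplus\mathcal N$.*

*Proof.* By maximality, a vector with a successor in $\mathcal V^\star$ belongs to $\mathcal V^\star$. Hence (1) gives $\mathcal V^\star\cap\mathcal S_{k+1}=(A+BF)(\mathcal V^\star\cap\mathcal S_k)+\mathcal B$, which proves (a). For (b), choose $F_0$ so that the spectrum on $\mathcal R^\star$ avoids the invariant zeros, and let $\mathcal N$ be the spectral subspace of $(A+BF_0)|\mathcal V^\star$ belonging to the zeros. ∎

We denote by $Z$ the restriction of $A+BF_0$ to $\mathcal N$.

## III. Eigenstructure assignment preliminaries

The reachability pencil and the Rosenbrock pencil are
$$S_\lambda=[\,A-\lambda I\ \ B\,],\qquad P_\lambda=\begin{bmatrix}A-\lambda I&B\\ C&D\end{bmatrix}.$$
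Let $\mathcal E_\lambda$ be the projection of $\ker P_\lambda$ on the state space. It consists of the vectors $x$ that have $\lambda x$ as a successor, so it lies in $\mathcal V^\star$. By (1) and Lemma 1,
$$\mathcal E_\lambda=T\mathcal E^1_\lambda\oplus\ker(Z-\lambda I),\qquad \mathcal E^1_\lambda=\{v:(A_1-\lambda I)v\in\operatorname{im}B_1\}.\tag{2}$$

We recall the construction of [1], [2] for real eigenvalues. Suppose that each column of a real matrix $\left[\begin{smallmatrix}X\\U\end{smallmatrix}\right]$ lies in $\ker P_\lambda$ for some real $\lambda$, and that $X$ has independent columns. Then $UX^\dagger$ is a friend of $\operatorname{im}X$ which assigns the columns of $X$ as eigenvectors, with the corresponding eigenvalues.

To treat small and large eigenvalues together, put
$$\beta_\lambda=(1+|\lambda|^2)^{-1/2},\qquad\omega_\lambda(s)=\beta_\lambda(s-\lambda),\qquad\chi(\lambda,\mu)=\beta_\lambda\beta_\mu|\lambda-\mu|.$$
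Thus $\chi(\lambda,\mu)=\beta_\lambda|\omega_\mu(\lambda)|\le1$ is the chordal distance. We abbreviate $\beta_{\lambda_i}$ and $\omega_{\lambda_i}$ to $\beta_i$ and $\omega_i$. The moduli of the coefficients of a product of $k$ polynomials $\omega_\lambda$ sum to at most $2^{k/2}$. Also, by the Cauchy–Schwarz inequality,
$$\beta_\lambda^{\,d}\,\|f(\lambda)\|\le\|f\|\qquad\text{if }\deg f\le d.\tag{3}$$

A basis matrix $\left[\begin{smallmatrix}V_i\\W_i\end{smallmatrix}\right]$ of $\ker S_{\lambda_i}$ is *normalized* if $\left[\begin{smallmatrix}V_i\\\beta_iW_i\end{smallmatrix}\right]$ has orthonormal columns. The *controllability margin* at $\lambda$ is
$$\theta(\lambda)=\sigma_n\big([\,\omega_\lambda(A)\ \ B\,]\big).$$
It is positive exactly when $\lambda$ is not an uncontrollable eigenvalue. Dividing $A$, $B$ and the eigenvalues by one positive number does not change the kernels of either pencil. We may therefore assume $\|A\|,\|B\|\le1$ when studying $S_\lambda$, and $\|A_1\|\le1$ when studying $P_\lambda$.

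For a set $\Lambda=\{\lambda_1,\dots,\lambda_h\}$ of distinct complex numbers, define its Chebyshev numbers
$$\ell_k=\min_{M\subseteq\Lambda,\ |M|=k-1}\ \max_{\lambda\in\Lambda}\ \prod_{\mu\in M}\chi(\lambda,\mu),\qquad 1\le k\le h+1.$$
Then $1=\ell_1\ge\dots\ge\ell_h>\ell_{h+1}=0$. If all mutual chordal distances are of order $\varepsilon$, then $\ell_k$ is of order $\varepsilon^{k-1}$.

We use the classical Fekete and Leja selections of points [10]. A *Fekete $k$-subset* $\Phi\subseteq\Lambda$ is a $k$-subset that maximizes the product of the mutual chordal distances. Exchanging one of its points cannot increase this product, so
$$\prod_{\mu\in\Phi\setminus\{\lambda\}}\chi(\lambda,\mu)\ge\ell_k\qquad\text{for every }\lambda\in\Phi.\tag{4}$$

## IV. Main results

The rank identities of [3] leave three questions open:

- How close can $[\,V_1\ \cdots\ V_h\,]$ come to a matrix of lower rank?
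- To what extent is this distance determined by the eigenvalues and by the system, considered separately?
- How well conditioned can a set of eigenvectors drawn from these subspaces be?

We begin with the reachability pencil. Throughout,
$$c_k=7(k+1)^{3/2}\,2^{k/2}.$$

**Theorem 1.** *Let $\|A\|,\|B\|\le1$. Let $\lambda_1,\dots,\lambda_h\in\mathbb C$ be distinct, none of them an uncontrollable eigenvalue, and let $0<\theta\le\min\{1,\theta(\lambda_1),\dots,\theta(\lambda_h)\}$. Form $V=[\,V_1\ \cdots\ V_h\,]$ from normalized basis matrices of $\ker S_{\lambda_i}$. Put $\tau_{j,k}=\sigma_j(\Gamma_k(A,B))$ and $\tau_{j,0}=0$. Then, for $1\le j\le n$ and $1\le k\le h$,*
$$\frac{\ell_k\,\tau_{j,k}}{c_k}\ \le\ \sigma_j(V)\ \le\ \frac{\sqrt h\,c_k}{\theta^k}\,\max\{\ell_{k+1},\tau_{j,k}\}.\tag{5}$$
*Consequently,*
$$\frac1{c_h}\max_{1\le k\le h}\ell_k\tau_{j,k}\ \le\ \sigma_j(V)\ \le\ \frac{\sqrt h\,c_h}{\theta^h}\max_{1\le k\le h}\min\{\ell_k,\tau_{j,k}\}.\tag{6}$$
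*The lower bounds also hold when some $\lambda_i$ are uncontrollable.*

*Proof.* Write $\tau=\tau_{j,k}$ and $\Gamma_k=\Gamma_k(A,B)$. We prove each half of (5) in a slightly stronger form, which is needed later.

*Step 1: the lower bound.* Relabel so that $\lambda_1,\dots,\lambda_k$ is a Fekete $k$-subset. We show that
$$\sigma_j([\,V_1\ \cdots\ V_k\,])\ge\ell_k\tau/c_k.\tag{7}$$
We may assume $\tau>0$, so that $j\le km$. For $z=(z_1,\dots,z_k)$ put
$$v_i=V_iz_i,\qquad w_i=\beta_iW_iz_i,\qquad x=v_1+\dots+v_k.$$
Then $\omega_i(A)v_i+Bw_i=0$ and $\|v_i\|^2+\|w_i\|^2=\|z_i\|^2$. Let $\varphi=\omega_1\cdots\omega_k$ and $\varphi_i=\varphi/\omega_i$, and define
$$u(s)=\sum_{i=1}^k\varphi_i(s)w_i=\sum_{t=0}^{k-1}u_ts^t,\qquad \xi(s)=\sum_{i=1}^k\beta_i\varphi_i(s)v_i.$$
Identify $u$ with its vector of coefficients. Clearing denominators, as in the proof of [3, Thm. 2], gives
$$\Gamma_ku=\sum_i\varphi_i(A)Bw_i=-\varphi(A)x,\qquad\text{so}\qquad\|\Gamma_ku\|\le2^{k/2}\|x\|.\tag{8}$$

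Next we bound $z$ in terms of $u$ and $x$. By (4), $\beta_i^{k-1}|\varphi_i(\lambda_i)|\ge\ell_k$. Since $u(\lambda_i)=\varphi_i(\lambda_i)w_i$, inequality (3) gives $\ell_k\|w_i\|\le\|u\|$.

To estimate $v_i$, note that $\beta_i(sI-A)v_i=\omega_i(s)v_i+Bw_i$. Together with (8), this yields
$$(sI-A)\xi(s)=\varphi(s)x+Bu(s)=(\varphi(s)I-\varphi(A))x+\sum_t(s^tI-A^t)Bu_t.$$
Cancel $sI-A$ in this polynomial identity and set $s=\lambda_i$. We obtain
$$\beta_i\varphi_i(\lambda_i)v_i=\beta_i\varphi_i(A)x+f(\lambda_i),\qquad f(s)=\sum_{a=0}^{k-2}s^a\sum_{t=a+1}^{k-1}A^{t-1-a}Bu_t.$$
Here $\|f\|\le(k-1)\|u\|$. Multiplying by $\beta_i^{k-2}$ and using (3) gives $\ell_k\|v_i\|\le2^{k/2}\|x\|+(k-1)\|u\|$. Therefore
$$\ell_k\|z\|\le\sqrt k\,\big(2^{k/2}\|x\|+k\|u\|\big).\tag{9}$$

The vector $z$ has at least $km$ coordinates, and $u\in\mathbb C^{km}$ depends linearly on it. Hence, on a subspace of vectors $z$ of dimension at least $j$, the vector $u$ lies in the span of the first $j$ right singular vectors of $\Gamma_k$. On this subspace (8) gives $\tau\|u\|\le2^{k/2}\|x\|$. Multiplying (9) by $\tau$ and using $\tau\le\sqrt k$, we get
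$$\ell_k\tau\|z\|\le2k^{3/2}2^{k/2}\|x\|.$$
The min-max principle gives (7). The margin $\theta$ has not been used.

*Step 2: the upper bound.* Let $X$ and $U$ be matrices of norm at most $\rho$. Suppose that each pair of corresponding columns $x,u$ satisfies $\omega_\lambda(A)x+Bu=0$ for some $\lambda\in\Lambda$. We show that, for $0\le k\le h$,
$$\sigma_j(X)\le\rho\,c_k\,\theta^{-k}\max\{\ell_{k+1},\tau_{j,k}\}.\tag{10}$$
The upper bound in (5) is the case $X=V$, $U=[\,\beta_1W_1\ \cdots\ \beta_hW_h\,]$, $\rho=\sqrt h$.

The case $k=0$ is trivial. For $k\ge1$, relabel so that $M=\{\lambda_1,\dots,\lambda_k\}$ attains the minimum defining $\ell_{k+1}$. Then $\varphi=\omega_1\cdots\omega_k$ satisfies $\beta_\lambda^k|\varphi(\lambda)|\le\ell_{k+1}$ on $\Lambda$. Filtering a Sylvester equation by a function that is small on one of the spectra is the idea behind [6]. Here we apply the filter only to vectors that nearly annihilate $\Gamma_k$.

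There is a space of row vectors $y$, of dimension $n-j+1$, on which $\|y\Gamma_k\|\le\tau\|y\|$. Take a unit vector $y$ in it and put $y_i=y\,\omega_1(A)\cdots\omega_i(A)$. For $0\le i<k$,
$$\|y_iB\|\le2^{i/2}\tau,\qquad\theta\|y_i\|\le\|y_{i+1}\|+\|y_iB\|.$$
Since $\theta\le1$, iteration gives
$$\theta^k\le\|y\varphi(A)\|+3\cdot2^{k/2}\tau.\tag{11}$$

Split $X$ into the columns $X'$ with $|\lambda|\le1$ and the columns $X''$ with $|\lambda|>1$, and split $U$ in the same way. Let $L'$ and $L''$ be the diagonal matrices of the corresponding eigenvalues. Then
$$AX'=X'L'-BU'E',\qquad X''=AX''(L'')^{-1}+BU''E'',$$
where $E'=\operatorname{diag}(1/\beta_\lambda)$ and $E''=\operatorname{diag}(1/(\beta_\lambda\lambda))$ have norm at most $\sqrt2$. Iterate these equations and use $\sum_{t<k}\|yA^tB\|\le\sqrt k\,\tau$. For $0\le t\le k$ we find
$$\|yA^tX'-yX'(L')^t\|\le\sqrt{2k}\,\tau\rho,\qquad\|yA^tX''-yA^kX''(L'')^{t-k}\|\le\sqrt{2k}\,\tau\rho.$$
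Both $\varphi(L')$ and $(L'')^{-k}\varphi(L'')$ have norm at most $2^{k/2}\ell_{k+1}$. Summing against the coefficients of $\varphi$ therefore gives
$$\|y\varphi(A)X\|\le\sqrt2\cdot2^{k/2}\rho\,\big(\ell_{k+1}+\sqrt{2k}\,\tau\big).\tag{12}$$

If $6\cdot2^{k/2}\tau>\theta^k$, then (10) follows from $\sigma_j(X)\le\rho$. Otherwise (11) gives $\|y\varphi(A)\|\ge\theta^k/2$ for every such unit vector $y$. The vectors $y\varphi(A)$ then span a space of dimension $n-j+1$. By the min-max principle, $\sigma_j(X)$ is at most $2\theta^{-k}$ times the right side of (12). This proves (10), because $2\sqrt2(1+\sqrt{2k})\le7\sqrt k$.

*Step 3: proof of (6).* The lower bound is immediate. Let $\delta=\max_k\min\{\ell_k,\tau_{j,k}\}$, and let $k\in\{0,\dots,h\}$ be the largest index with $\tau_{j,k}\le\delta$. If $k<h$, then $\tau_{j,k+1}>\delta$, which forces $\ell_{k+1}\le\delta$. If $k=h$, then $\ell_{k+1}=0$. In both cases (10) gives the upper bound. ∎

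For $k=h$, inequality (5) reads
$$c_h^{-1}\ell_h\,\tau_{j,h}\le\sigma_j(V)\le\sqrt h\,c_h\theta^{-h}\,\tau_{j,h}.$$
This contains [3, Thm. 2]. It also shows that, for well separated eigenvalues with a good margin, $V$ and $\Gamma_h$ have comparable singular values in every dimension.

The power $\theta^{-h}$ here cannot be lowered. Let $J$ be the shift of order $n=h$, with $Je_i=e_{i+1}$ and $Je_n=0$. Take $A=\varepsilon J$, $B=\varepsilon e_1$ and $\Lambda=\{\varepsilon,2\varepsilon,\dots,h\varepsilon\}$. The kernels do not depend on $\varepsilon$, so $\sigma_h(V)$ has a positive limit as $\varepsilon\to0$. On the other hand, $\tau_{h,h}=\varepsilon^h$ and the margins are of order $\varepsilon$.

The two sides of (6) can differ by as much as a square. The next theorem shows that this gap cannot be reduced. In its statement and proof, the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $h$.

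**Theorem 2.** *Let $\Lambda$ be any set of $h$ real numbers, and let $0\le t_1\le\dots\le t_h\le1$. There are real square matrices $A,B^-,B^+$ of order $n=h+1$ and norm at most $1$ with the following properties. Both pairs $(A,B^\pm)$ have margins $\gtrsim1$ on $\Lambda$ and satisfy $\tau_{n,k}\asymp t_k$ for $1\le k\le h$. Moreover,*
$$\sigma_n(V)\asymp\max_k\ell_kt_k\quad\text{for }(A,B^-),\qquad\sigma_n(V)\asymp\max_k\min\{\ell_k,t_k\}\quad\text{for }(A,B^+).$$

*Proof.* Choose $\mu,\nu\in[-\frac12,\frac12]$ at distance at least $1/(2h+4)$ from each other and from $\Lambda$. Then $|\omega_i(\mu)|\asymp|\omega_i(\nu)|\asymp1$.

Let $A=\mu I+J/2$, with $J$ the shift of order $n$. The map $f\mapsto f(A)e_1$ identifies $\mathbb R[s]/(s-\mu)^n$ with $\mathbb R^n$. Under this identification $A$ is multiplication by $s$, and the norm of a state is comparable to that of its representative of degree less than $n$.

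Multiplication by $\omega_i$ or by $s-\nu$ is a bounded triangular map with diagonal entries of modulus $\asymp1$, so its inverse is bounded too. In particular $\theta(\lambda_i)\gtrsim1$. For $\|B\|\le1$ we have $V_i=-\omega_i(A)^{-1}B\,\beta_iW_i$, and normalization implies that the square matrix $\beta_iW_i$ and its inverse are bounded. We may therefore replace $V$ by
$$\tilde V=[\,\omega_1(A)^{-1}B\ \cdots\ \omega_h(A)^{-1}B\,].$$

Let $\eta_i=s-\nu$ for $B^+$ and $\eta_i=\omega_i$ for $B^-$, where the ordering of $\Lambda$ is fixed below. Put $t_n=1$ and
$$g_k=\eta_1\cdots\eta_{k-1},\qquad b_k=g_k\,(s-\mu)^{n-k},\qquad B=\gamma\,[\,t_1b_1\ \cdots\ t_nb_n\,],$$
where $\gamma\asymp1$ ensures $\|B\|\le1$. The polynomial $b_k$ vanishes at $\mu$ to order exactly $n-k$, and $|g_k(\mu)|\asymp1$. Hence $b_1,\dots,b_n$ is a basis whose matrix and inverse are bounded. By inclusion and a count of dimensions,
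$$\operatorname{span}\{b_k,\dots,b_n\}=\{g_kf:\deg f\le n-k\}.\tag{13}$$

*The numbers $\tau_{n,k}$.* Every state $x$ equals $g_kf$ with $\deg f<n$ and $\|f\|\lesssim\|x\|$. Distribute the monomials of $f$ so that $f=\sum_{a=0}^{k-1}s^af_a$ with $\deg f_a\le n-k$. If $t_k>0$, then (13) gives $x=\Gamma_ku$ with $\|u\|\lesssim\|x\|/t_k$. Thus $\tau_{n,k}\gtrsim t_k$.

Conversely, the vectors $A^ab_i$ with $a<k<i$ lie in the hyperplane $\{g_{k+1}f:\deg f\le n-2\}$. The remaining columns of $\Gamma_k$ have norm $\lesssim t_k$. Thus $\tau_{n,k}\lesssim t_k$.

In view of (6), it remains to prove one inequality for each pair.

*The pair $(A,B^+)$.* Fix $k\le h$ with $t_k>0$. Relabel so that $\lambda_1,\dots,\lambda_k$ is a Fekete $k$-subset, and define $\varphi,\varphi_i$ as in Step 1 above. Write a given state as $x=g_k\psi/\varphi$, with $\deg\psi<n$ and $\|\psi\|\lesssim\|x\|$.

Let $f$ be the Taylor polynomial of $\psi/\varphi_1$ at $\nu$ of degree at most $n-k-1$. Since $|\varphi_1(\nu)|\asymp1$,
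$$\psi=\varphi_1f+(s-\nu)^{n-k}q,\qquad\deg q<k,\qquad\|f\|,\|q\|\lesssim\|x\|.$$
Lagrange interpolation, with (3) and (4), gives $q=\sum_{i\le k}a_i\varphi_i$ where $|a_i|\le\|q\|/\ell_k$. Since $g_k(s-\nu)^{n-k}=b_n$, we obtain
$$x=\frac{g_kf}{\omega_1}+\sum_{i=1}^ka_i\frac{b_n}{\omega_i}.$$
By (13), $x=\tilde Vz$ with $\|z\|\lesssim\|x\|/\min\{\ell_k,t_k\}$. Hence $\sigma_n(\tilde V)\gtrsim\min\{\ell_k,t_k\}$.

*The pair $(A,B^-)$.* Put $\zeta_i=1/(\lambda_i-\mu)$, so that $|\zeta_i-\zeta_{i'}|\asymp\chi(\lambda_i,\lambda_{i'})$. Take the points in Leja order. This means that $\pi_k(\zeta)=\prod_{i<k}(\zeta-\zeta_i)$ attains its largest modulus $\hat\ell_k$ on $\{\zeta_1,\dots,\zeta_h\}$ at $\zeta_k$.

Write a monic polynomial of degree $k-1$ as $q=\sum_{i\le k}a_i\pi_i$, with $a_k=1$. Evaluation at $\zeta_i$ gives
$$|a_i|\hat\ell_i\le\max_{i'}|q(\zeta_{i'})|+\sum_{i'<i}|a_{i'}|\hat\ell_{i'}.$$
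By induction, $\hat\ell_k\le2^{k-1}\max_i|q(\zeta_i)|$. Choosing the roots of $q$ according to the definition of $\ell_k$ shows that $\hat\ell_k\lesssim\ell_k$.

Let $y$ be the functional that extracts the coefficient of $s^{n-1}$. Its norm is $\asymp1$. If $\deg f<n$ and $\lambda\ne\mu$, the representative of $f/(s-\lambda)$ is
$$\frac{f(s)-f(\lambda)(s-\mu)^n/(\lambda-\mu)^n}{s-\lambda},$$
on which $y$ takes the value $-f(\lambda)/(\lambda-\mu)^n$. Hence
$$|y(b_k/\omega_i)|=\frac{|g_k(\lambda_i)|}{\beta_i|\lambda_i-\mu|^k}\asymp\prod_{i'<k}\chi(\lambda_i,\lambda_{i'}).$$
This is $\lesssim\ell_k$ for $k\le h$, and it is zero for $k=n$. Thus $\sigma_n(\tilde V)\lesssim\|y\tilde V\|\lesssim\max_k\ell_kt_k$. ∎

For example, take $\Lambda=\{0,\varepsilon\}$ and $(t_1,t_2)=(0,\varepsilon)$. The two pairs have comparable data, yet $\sigma_3(V)$ is of order $\varepsilon$ for one and $\varepsilon^2$ for the other. So the eigenvalues can interact badly with the system at the level of singular values, although they never do at the level of rank.

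We now turn to the Rosenbrock pencil. For the rest of this section assume $\|A_1\|\le1$, and put
$$\tau_{j,k}=\sigma_j(\Gamma_k(A_1,B_1)),\qquad\theta=\min\Big\{1,\ \inf_{\lambda\in\mathbb C}\sigma_r\big([\,\omega_\lambda(A_1)\ \ B_1\,]\big)\Big\}.$$
By Lemma 1, $\tau_{j,k}>0$ exactly when $j\le d_k$. The function under the infimum is continuous, is positive by reachability, and has a limit at least $1$ at infinity. Hence $\theta>0$.

**Theorem 3.** *Assume $r>0$ and $\|A_1\|\le1$. Let $\lambda_1,\dots,\lambda_h\in\mathbb C$ be distinct, with invariant zeros allowed. Let $Q_i$ be an orthonormal basis matrix of $\mathcal E_{\lambda_i}$, and put $Q=[\,Q_1\ \cdots\ Q_h\,]$ and $n_0=\sum_i\dim\ker(Z-\lambda_iI)$.*

*(a) For $1\le j\le r$ and $1\le k\le h$,*
$$\sigma_j(Q)\ge\frac{\ell_k\tau_{j,k}}{c_k},\qquad\sigma_{n_0+j}(Q)\le\frac{\sqrt{2h}\,c_k}{\theta^k}\max\{\ell_{k+1},\tau_{j,k}\}.$$

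*(b) The rank of $Q$ is $n_0+d_h$. There is a constant $\gamma$, depending only on $\Sigma$, such that the first $n_0$ singular values lie in $[\gamma^{-1},\sqrt h\,]$ and, for $1\le k\le h$,*
$$\gamma^{-1}\ell_k\le\sigma_{n_0+j}(Q)\le\gamma\sqrt h\,\ell_k\qquad\text{whenever }d_{k-1}<j\le d_k.$$

*Proof.* Let $X_1$ be any matrix whose columns lie in subspaces $\mathcal E^1_\lambda$ with $\lambda\in\Lambda$. Let $L$ and $E$ be the diagonal matrices of the corresponding $\lambda$ and $\beta_\lambda$. Since $B_1$ and $\left[\begin{smallmatrix}E\\EL\end{smallmatrix}\right]$ have orthonormal columns, the matrix $U=-B_1^\top(A_1X_1E-X_1EL)$ has norm at most $\sqrt2\|X_1\|$. The pair $X_1,U$ satisfies the hypothesis of (10) for $(A_1,B_1)$. Thus, for $0\le k\le h$,
$$\sigma_j(X_1)\le\sqrt2\,c_k\theta^{-k}\|X_1\|\max\{\ell_{k+1},\tau_{j,k}\}.\tag{14}$$

Form $Q^1$ from orthonormal basis matrices of the $\mathcal E^1_{\lambda_i}$, so that $\|Q^1\|\le\sqrt h$. The matrix $V$ of the pair $(A_1,B_1)$ is $Q^1$ times a contraction. Hence $\sigma_j(Q^1)\ge\ell_k\tau_{j,k}/c_k$ by Theorem 1.

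The singular values of $Q$ do not depend on the orthonormal bases chosen. By (2), we may assume that $Q$ consists of $TQ^1$ and $n_0$ further columns. Then $\sigma_{n_0+j}(Q)\le\sigma_j(Q^1)\le\sigma_j(Q)$, and (a) follows from (14).

These estimates with $k=h$ show that $\operatorname{rank}Q^1=d_h$. The eigenspaces of $Z$ are independent, so (2) gives the rank of $Q$.

If $d_{k-1}<j\le d_k$, then $k\le r$ and $\tau_{j,k-1}=0<\tau_{j,k}$. The upper bound in (b) is therefore (14) with $k-1$ in place of $k$.

For the lower bounds, form $N$ from orthonormal basis matrices of the $\ker(Z-\lambda_iI)$. The matrix $[\,TQ^1\ \ N\,]$ is $Q$ times a matrix of norm at most $\sqrt2$. The subspace $\mathcal R^\star$ and the eigenspaces of $Z$ form a direct sum which does not depend on $\Lambda$. Hence there is $c>0$, depending only on $\Sigma$, such that
$$\|TQ^1a+Nb\|^2\ge2c^2\big(\|Q^1a\|^2+\|b\|^2\big)\qquad\text{for all }a,b.$$
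It follows that the first $n_0$ singular values of $Q$ are at least $c$, and that
$$\sigma_{n_0+j}(Q)\ge c\min\{1,\sigma_j(Q^1)\}\ge c\,\ell_k\tau_{j,k}/c_k.$$
Only finitely many pairs $(j,k)$ occur, and $\|Q\|\le\sqrt h$. This proves (b). ∎

When $n_0=0$, the rank statement is [3, Thm. 3]. Part (b) says in addition that the eigenvalues fix the scales $\ell_1,\ell_2,\dots$, while the system fixes the number $d_k-d_{k-1}$ of singular values at each scale. The constant is uniform as eigenvalues coalesce at arbitrary rates, approach invariant zeros, or tend to infinity.

A feedback matrix uses only a selection of the assignable eigenvectors. The next lemma makes this selection with a loss that does not depend on the dimensions.

**Lemma 2.** *Let $M=[\,M_1\ \cdots\ M_k\,]$ be real and $1\le j\le\operatorname{rank}M$. There is a real matrix $G=\operatorname{diag}(G_1,\dots,G_k)$ with $j$ orthonormal columns such that $\sigma_j(MG)\ge5^{1-k}\sigma_j(M)$. Blocks with no columns are allowed.*

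*Proof.* For $k=1$, take the first $j$ right singular vectors. For $k>1$, let these vectors be the rows of $H=[\,H_1\ \cdots\ H_k\,]$. Then $\|Mz\|\ge\sigma_j(M)\|Hz\|$ and $\sum_iH_iH_i^\top=I$.

Let $G_1$ consist of the $j_1$ right singular vectors of $H_1$ with singular value at least $1/\sqrt2$. If $j_1=j$, we are done. Otherwise let $\Pi$ be the orthogonal projector onto $(\operatorname{im}H_1G_1)^\perp$, and put $H'=[\,H_2\ \cdots\ H_k\,]$. The matrix $\Pi H'$ has $j-j_1$ singular values at least $1/\sqrt2$. Apply the induction hypothesis to it, obtaining $G'$ with $j-j_1$ columns.

If $x=H_1G_1a+H'G'b$, then $\|b\|\le\sqrt2\cdot5^{k-2}\|x\|$ and $\|a\|\le\sqrt2(\|x\|+\|b\|)$. Hence $\|a\|+\|b\|\le5^{k-1}\|x\|$, and $G=\operatorname{diag}(G_1,G')$ has the required property. ∎

For real $\Lambda$, consider all real $n\times j$ matrices $X$ of rank $j$, with columns in $\mathcal R^\star$, such that
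$$(A+BF)X=XL,\qquad(C+DF)X=0$$
for some real $F$ and some diagonal $L$ with entries in $\Lambda$. The multiplicities are not prescribed. Let $\kappa_j(\Lambda)$ be the infimum of $\|X\|/\sigma_j(X)$ over these matrices, and $\infty$ if there are none.

**Theorem 4.** *Assume $\|A_1\|\le1$. Let $\Lambda$ be a set of $h$ real numbers, and let $d_{k-1}<j\le d_k$ with $1\le k\le h$. Then*
$$\frac{\theta^{k-1}}{\sqrt2\,c_{k-1}}\cdot\frac1{\ell_k}\ \le\ \kappa_j(\Lambda)\ \le\ \frac{\sqrt k\,5^{k-1}c_k}{\tau_{j,k}}\cdot\frac1{\ell_k}.$$
*The upper bound is achieved using at most $k$ distinct eigenvalues.*

*Proof.* Since $\tau_{j,k-1}=0$, the lower bound is (14) for $X_1=T^\top X$, with $k-1$ in place of $k$.

For the upper bound, take real normalized basis matrices for $(A_1,B_1)$ at a Fekete $k$-subset, and apply Lemma 2 to $[\,V_1\ \cdots\ V_k\,]$. By (7), the matrix $X=T[\,V_1\ \cdots\ V_k\,]G$ satisfies
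$$\sigma_j(X)\ge5^{1-k}\ell_k\tau_{j,k}/c_k,\qquad\|X\|\le\sqrt k.$$
Since $G$ is block diagonal, each column of $X$ lies in one $\mathcal E_{\lambda_i}$. The construction of Section III gives $F$. ∎

In particular, let $k$ be the least integer with $d_k=r$. By [3, Lemma 4], this is the least number of distinct eigenvalues of a diagonalizable closed-loop map on $\mathcal R^\star$. Theorem 4 adds that, for any real set $\Lambda$ with at least $k$ points, the best eigenbasis of $\mathcal R^\star$ has condition number of order $1/\ell_k$, with constants independent of $\Lambda$.

## V. Reachability

By [3, Thm. 5], the reachability subspace on $\operatorname{im}Q$ is $\mathcal V^\star_{\mathcal S_h}$ when the eigenvalues are distinct, self-conjugate and different from the invariant zeros. We show that repeated eigenvalues and invariant zeros can be allowed. No norms are involved, so two classical tools suffice: the Brunovský form [11] and the partial fraction description of rational Krylov spaces [12].

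Let $\varphi$ be a real monic polynomial of degree $h\ge1$. For each root $\lambda$, of multiplicity $e$, consider all chains
$$v_0=0,\qquad(A-\lambda I)v_a+Bw_a=v_{a-1},\qquad Cv_a+Dw_a=0,\qquad a=1,\dots,e.$$
Let $\mathcal K_\varphi$ be the span of all these vectors $v_a$. It is closed under conjugation, so we regard it as a real subspace. It is output-nulling, because $\lambda v_a+v_{a-1}$ is a successor of $v_a$.

**Theorem 5.** *For every real monic $\varphi$ of degree $h\ge1$,*
$$\dim\mathcal K_\varphi=d_h+\dim\ker\varphi(Z),$$
*and the reachability subspace on $\mathcal K_\varphi$ is $\mathcal V^\star_{\mathcal S_h}$.*

*Proof.* The chains lie in $\mathcal V^\star$. By (1), their equations read $(A+BF_0-\lambda I)v_a-v_{a-1}\in\mathcal B$. These equations split along $\mathcal R^\star\oplus\mathcal N$, and the components in $\mathcal N$ span $\ker\varphi(Z)$.

On $\mathcal R^\star$ the equations are invariant under feedback. By Brunovský's theorem, after feedback we have $\mathcal R^\star=\bigoplus_i\mathcal C_i$, where $\mathcal C_i$ carries a reachable single-input pair $(\hat A_i,b_i)$ of order $n_i$ and the $b_i$ span $\mathcal B$. After a further feedback in each block, $\varphi(\hat A_i)$ is invertible.

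The chains at $\lambda$ in $\mathcal C_i$ have the same span as the vectors $(\hat A_i-\lambda I)^{-a}b_i$, $1\le a\le e$. Partial fractions therefore give
$$\mathcal K_\varphi=\ker\varphi(Z)\ \oplus\ \bigoplus_i\varphi(\hat A_i)^{-1}\operatorname{im}\Gamma_h(\hat A_i,b_i).$$
By Lemma 1, $\mathcal V^\star\cap\mathcal S_h=\bigoplus_i\operatorname{im}\Gamma_h(\hat A_i,b_i)$. This proves the dimension formula.

The $i$-th summand of $\mathcal K_\varphi$ equals $\mathcal C_i$ if $n_i\le h$. If $n_i>h$, it is a proper controlled invariant subspace of $\mathcal C_i$. It then cannot contain $b_i$, since otherwise it would be $\hat A_i$-invariant and hence equal to $\mathcal C_i$. So the reachability subspace on $\mathcal K_\varphi$ is
$$\mathcal R_h=\bigoplus_{n_i\le h}\mathcal C_i.$$
This subspace is output-nulling and lies in $\mathcal S_h$, so $\mathcal R_h\subseteq\mathcal V^\star_{\mathcal S_h}$.

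Conversely, $\mathcal V^\star_{\mathcal S_h}$ lies in $\mathcal V^\star\cap\mathcal S_h$. Its projection on a block with $n_i>h$ is a controlled invariant subspace of $\{f(\hat A_i)b_i:\deg f<h\}$. Suppose this projection is nonzero, and take an element $x=f(\hat A_i)b_i$ with $f$ of maximal degree. For every $u$, the vector $\hat A_ix+b_iu$ is represented by a polynomial of degree $\deg f+1<n_i$, so it lies outside the projection. This contradicts controlled invariance. Hence $\mathcal V^\star_{\mathcal S_h}\subseteq\mathcal R_h$. ∎

When $C$ and $D$ are empty, $\mathcal S_h=\operatorname{im}\Gamma_h(A,B)$ and $Z$ represents the unreachable part of $A$. Theorems 3–5 then apply to the reachability pencil, with the uncontrollable eigenvalues in place of the invariant zeros.
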